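# Exact trust-region models and taut submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Riemannian trust-region method minimizes a quadratic model of a cost function lifted to a tangent space by a retraction. We ask whether one retraction can make this model exact at the stationary points of all linear and squared-distance costs on a compact connected submanifold of a Euclidean space. For real analytic submanifolds, and retractions that are accurate to first order but need not be continuous, this is possible if and only if the submanifold is taut. In that setting, tautness is also equivalent to the existence of a retraction and a cost-independent radius at which truncated conjugate gradients, with a constant relative tolerance, only produce successful steps. With the superlinear stopping rule and a smooth retraction, such a radius can be obtained exactly on spheres, products of two spheres, and Veronese projective spaces. An application is a block eigensolver that never rejects a step.

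**Key words.** Optimization on manifolds, trust region, truncated conjugate gradient, retraction, Morse lemma, taut submanifold, symmetric eigenvalue problem.

## 1 Introduction

Many matrix computations minimize a linear function, or the distance to a given point, over a manifold. Extreme eigenspaces are found on a manifold of projectors, eigenvalue decompositions on an isospectral manifold, and polar factors on a Stiefel manifold; see [HM94]. The type of problem fixes the manifold, and the data enter only through the cost.

The Riemannian trust-region (RTR) method of Absil, Baker and Gallivan [ABG07] lifts the cost to a tangent space by a retraction. It then decreases a quadratic model by the truncated conjugate-gradient (tCG) method [Ste83, Toi81]. In [ABG07, §5.1], a good retraction is a cheap approximation of the exponential mapping. However, the retraction also determines how accurate the model is. By the Morse lemma, a cost is exactly quadratic in a suitable chart around a nondegenerate stationary point, but that chart depends on the cost. *Can one retraction serve as a Morse chart for all costs at once, on a ball of fixed radius?*

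We call such a retraction *exact*. We show that exactness is tied to the existence of a *safe radius*, a trust-region radius at which every tCG step succeeds, whatever the data. The usual guarantees on step acceptance depend on the cost: on its Lipschitz constants and the gradient tolerance [BAC19], on strict saddle constants [GR24], or on a neighborhood of its minimizers [RB23]. The closest algorithmic precedent concerns the Rayleigh quotient of a single vector, for which the ratio of actual to predicted decrease depends only on the step. That identity underlies the eigensolver of [BAG08].

The answer involves a classical notion. A submanifold is *taut* if its nondegenerate squared-distance functions have as few stationary points as its homology allows [CW72]. Examples include tori of revolution and the three matrix manifolds above [BS58]. Ozawa [Oza86] proved that every squared-distance function on a taut submanifold is Morse–Bott, and Wiesendorf [Wie14] proved the converse. These results give a normal form for each function separately, on a neighborhood that depends on the function.

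Our main result, Theorem 4.4, is a simultaneous and uniform normal form. A compact connected real analytic submanifold is taut if and only if it has an exact *weak* retraction, where "weak" means that continuity is not required. This is also equivalent to a safe radius, for some weak retraction, when tCG has a constant relative tolerance. A further equivalent condition is a pointwise inequality on the second fundamental form.

The stopping rule that gives superlinear convergence changes the answer. Among compact connected submanifolds, only spheres, products of two spheres and Veronese projective spaces then have a safe radius for some smooth retraction (Theorem 4.7). Throughout, the metric is the induced one and the model uses the Riemannian Hessian, except in Section 5.2.

The setting is described in Section 2, and the tCG step is examined in Section 3. The characterizations are proved in Section 4. Section 5 returns to the two eigenvalue problems of [ABG07], and Section 6 concludes.

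## 2 The general setting

Let $M$ be a compact connected smooth submanifold, without boundary and of dimension $d\ge1$, of a Euclidean space. Write $N_xM$ for the normal space, $\mathrm{II}$ for the second fundamental form, and $S_\zeta$ for the shape operator, so that $\langle S_\zeta u,v\rangle=\langle\zeta,\mathrm{II}(u,v)\rangle$.

Let $\mathcal F$ be the vector space of costs
$$f(y)=\tfrac\alpha2\|y\|^2+\langle\omega,y\rangle+\text{const},\qquad \alpha\in\mathbb R .$$
At a point $x\in M$, such a cost can be written
$$f(y)-f(x)=\langle g-\zeta,\,y-x\rangle+\tfrac\alpha2\|y-x\|^2, \tag{1}$$
where $g\in T_xM$, $\zeta\in N_xM$ and $\alpha$ can be prescribed freely. Its gradient at $x$ is $g$ and its Hessian is $H=\alpha I-S_\zeta$. We write $\mathcal H_x$ for the vector space of these Hessians. The model is
$$m(\xi)=f(x)+\langle g,\xi\rangle+\tfrac12\langle H\xi,\xi\rangle .$$

**Definition 2.1 (retractions).** A *weak retraction* assigns a point $R_x\xi\in M$ to every $x\in M$ and every $\xi\in T_xM$ with $\|\xi\|\le\delta$, in such a way that
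$$\|R_x\xi-x-\xi\|\le C_R\|\xi\|^2. \tag{2}$$
Here $\delta>0$ and $C_R$ are constants. If $R$ is $C^\infty$, it is a *smooth retraction*. It is *exact* if $f(R_x\xi)=m(\xi)$ for all $x$, all $\|\xi\|\le\delta$, and all $f\in\mathcal F$ stationary at $x$.

We write $R_x\xi=x+\tau(\xi)+\nu(\xi)$, with $\tau$ tangent and $\nu$ normal at $x$. By (1), exactness means that
$$\nu(\xi)=\tfrac12\mathrm{II}(\xi,\xi),\qquad \|R_x\xi-x\|=\|\xi\|. \tag{3}$$
A smooth retraction is *second order* if $\tau(\xi)=\xi+O(\|\xi\|^3)$.

The inner iteration is that of [ABG07], in exact arithmetic. Its parameters are $\kappa\in(0,1)$ and $\theta\ge0$, and we put $\kappa_g=\min(\|g\|^\theta,\kappa)$.

**Algorithm 1 (tCG with radius $\Delta$).** Set $\eta^0=0$, $r_0=g$, $\delta_0=-g$. For $j=0,1,\dots$:

1. If $\langle\delta_j,H\delta_j\rangle>0$, set $\alpha_j=\|r_j\|^2/\langle\delta_j,H\delta_j\rangle$ and $\eta^{j+1}=\eta^j+\alpha_j\delta_j$.
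2. If $\langle\delta_j,H\delta_j\rangle\le0$ or $\|\eta^{j+1}\|\ge\Delta$, return the point $\eta^j+t\delta_j$, $t\ge0$, of norm $\Delta$.
3. Set $r_{j+1}=r_j+\alpha_jH\delta_j$. If $\|r_{j+1}\|\le\kappa_g\|g\|$, return $\eta^{j+1}$.
4. Set $\delta_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\delta_j$.

The returned step $\eta$ is judged by the ratio
$$\rho=\frac{f(x)-f(R_x\eta)}{m(0)-m(\eta)}.$$

**Definition 2.2 (safe radius).** A number $\Delta_*\in(0,\delta]$ is a *safe radius* for $R$ if $\rho\ge\frac14$ for every $f\in\mathcal F$, every $x$ with $g\ne0$, and every $\Delta\in(0,\Delta_*]$.

### 2.1 Discussion

If its maximal radius is safe, the RTR method never rejects a step and never reduces its radius. Each iteration then achieves a fixed fraction of the Cauchy decrease, so the gradients tend to zero. This argument needs no continuity of $R$, which is why we admit weak retractions alongside the differentiable ones of [ABG07].

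Our necessity proofs use only the inequality $f(R_x\eta)\le f(x)$. Thus, when we exclude a safe radius, there are arbitrarily small radii at which some tCG step increases the cost.

Exactness cannot also be required at nonstationary points. That would add $\tau(\xi)=\xi$ to (3) and force $\mathrm{II}=0$.

## 3 Properties of the truncated CG step

We first show that exactness gives control of $\rho$.

**Lemma 3.1.** The tCG step satisfies
$$m(0)-m(\eta)\ge-\tfrac12\langle g,\eta\rangle\ge\frac{\kappa_g}{2\sqrt d}\|g\|\|\eta\|. \tag{4}$$
If $R$ is an exact weak retraction, then $|\rho-1|\le2C_R\sqrt d\,\Delta/\kappa_g$.

*Proof.* Write $\eta=\sum_{j\le J}t_j\delta_j$, where $t_j\ge0$ and $t_j\langle\delta_j,H\delta_j\rangle\le\|r_j\|^2$. We use the standard CG identities [HS52]. The $\delta_j$ are $H$-conjugate, the $r_j$ are orthogonal, and
$$\langle g,\delta_j\rangle=-\|r_j\|^2,\qquad \|\delta_j\|^2=\|r_j\|^4\sum_{i\le j}\|r_i\|^{-2}.$$
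Conjugacy gives the first inequality in (4). Since $J<d$ and $\|r_i\|>\kappa_g\|g\|$ for $i\le J$, we have $\|\delta_j\|\le\sqrt d\,\|r_j\|^2/(\kappa_g\|g\|)$. This gives the second. Finally, (1) and (3) give $f(R_x\eta)-m(\eta)=\langle g,\tau(\eta)-\eta\rangle$, and (2) applies. □

Conversely, the first inner iteration forces exactness up to a scalar factor.

**Lemma 3.2.** Suppose that a weak retraction has a safe radius $\Delta_*$, for some $\theta\ge0$. Put $\lambda(\xi)=\|R_x\xi-x\|^2/\|\xi\|^2$. For $0<\|\xi\|\le\Delta_*$ and all $f\in\mathcal F$,
$$\nu(\xi)=\tfrac12\lambda(\xi)\mathrm{II}(\xi,\xi),\qquad f(R_x\xi)-f(x)=\langle g,\tau(\xi)\rangle+\tfrac12\lambda(\xi)\langle H\xi,\xi\rangle. \tag{5}$$
Moreover, if $a$ is a limit point of $t^{-2}(\tau(t\xi)-t\xi)$ as $t\downarrow0$, then
$$\|\xi\|^2\Big(\mathrm{II}(\xi,a)+\tfrac16\nabla\mathrm{II}(\xi,\xi,\xi)\Big)=\langle\xi,a\rangle\,\mathrm{II}(\xi,\xi). \tag{6}$$

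*Proof.* Given $\zeta$, choose $\alpha$ so that $\langle H\xi,\xi\rangle=0$. Take $g=-\varepsilon\xi$ and $\Delta=\|\xi\|$. Then tCG returns $\xi$. Letting $\varepsilon\downarrow0$ in $f(R_x\xi)\le f(x)$ gives
$$\big\langle\zeta,\tfrac12\lambda(\xi)\mathrm{II}(\xi,\xi)-\nu(\xi)\big\rangle\le0 .$$
As $\zeta$ is arbitrary, (5) follows.

Near $x$, the manifold is the graph $\nu=\frac12\mathrm{II}(\tau,\tau)+\frac16\nabla\mathrm{II}(\tau,\tau,\tau)+O(\|\tau\|^4)$. Substituting this in (5) at $t\xi$ and comparing the terms of order $t^3$ gives (6). □

When $\theta>0$, the second inner iteration also constrains $\tau$.

**Lemma 3.3.** Suppose that $\theta>0$ and that a smooth retraction has a safe radius $\Delta_*$. Let $0\ne K\in\mathcal H_x$ and $e\in\ker K$. Then $\langle\tau(\xi),e\rangle=0$ for every $\xi$ of norm at most $\Delta_*$ in the subspace
$$U=e^\perp\cap(\operatorname{range}K+\mathcal H_xe).$$
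In particular, if $V$ is a sum of eigenspaces of an element of $\mathcal H_x$, then $\tau$ maps the short vectors of $V$ into $V$.

*Proof.* Let $\|e\|=1$, and let $\xi=tu$ with $u\in U$, $\|u\|=1$ and $t>0$. Since $U\supset\operatorname{range}K$, the form $\langle Ku,u\rangle$ is not identically zero on $U$. By continuity of $\tau$, and after scaling $K$, we may assume $\langle Ku,u\rangle=1$.

Write $u=Kw+K'e$ with $K'\in\mathcal H_x$. For small $\varepsilon\ne0$, set $K_\varepsilon=K+\varepsilon K'$ and $e_\varepsilon=e+\varepsilon w$. Then $K_\varepsilon e_\varepsilon=\varepsilon u+O(\varepsilon^2)$. Hence the plane $P_\varepsilon=\operatorname{span}(e_\varepsilon,K_\varepsilon e_\varepsilon)$ tends to $\operatorname{span}(e,u)$, and the compression of $K_\varepsilon$ to it tends to $\operatorname{diag}(0,1)$. Let $\beta_\varepsilon\to1$ be the larger eigenvalue of this compression, with unit eigenvector $u_\varepsilon\to u$. We have
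$$\beta_\varepsilon\langle e_\varepsilon,u_\varepsilon\rangle=\langle K_\varepsilon e_\varepsilon,u_\varepsilon\rangle=\varepsilon+o(\varepsilon).$$

Run tCG with $H=\beta_\varepsilon I-K_\varepsilon$, $g=-\gamma\operatorname{sgn}(\varepsilon)e_\varepsilon$ and $\Delta=t$, where $\gamma>0$. On $P_\varepsilon$, the form of $H$ is positive semidefinite with kernel $\mathbb Ru_\varepsilon$. Also $\langle g,Hg\rangle>0$ and $\langle g,u_\varepsilon\rangle<0$.

The first iterate $\eta^1$ is $O(\gamma)$. The ratio $\|r_1\|/\|g\|$ is positive and independent of $\gamma$. Since $\theta>0$, the iteration continues when $\gamma$ is small. The next direction lies in $P_\varepsilon$, is conjugate to $g$, and is a descent direction. It is therefore a positive multiple of $u_\varepsilon$, and tCG follows it to the boundary.

Thus $\eta\to tu_\varepsilon$ as $\gamma\downarrow0$, while $\langle H\eta,\eta\rangle=\langle H\eta^1,\eta^1\rangle=O(\gamma^2)$. Dividing (5) by $\gamma$ gives $\operatorname{sgn}(\varepsilon)\langle e_\varepsilon,\tau(tu_\varepsilon)\rangle\ge0$. Now let $\varepsilon\to0$ from both sides.

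For the last assertion, apply the first to $K-\mu I$ for each eigenvalue $\mu$ of $K$ whose eigenspace is not contained in $V$. □

## 4 Existence analysis

We first allow all weak retractions. We then consider second-order retractions, and finally the case $\theta>0$.

### 4.1 Taut submanifolds

Homology is taken with $\mathbb Z_2$ coefficients. A Morse function is *perfect* if its number of stationary points is the sum of the Betti numbers of $M$. Equivalently, the homology of each sublevel set injects into that of $M$. The submanifold is *taut* if every squared-distance function that is Morse is perfect. Every Morse function in $\mathcal F$ is then perfect, since the number of stationary points is unchanged by $f\mapsto-f$ and by a small change of $\alpha$.

We use Wiesendorf's theorem [Wie14, Theorem A] in its Euclidean form: if all squared-distance functions are Morse–Bott, then $M$ is taut. (Morse–Bott means that the stationary set is locally a submanifold whose tangent space is the kernel of the Hessian.)

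Three lemmas prepare the construction. The first is the linking argument behind Ozawa's theorem [Oza86].

**Lemma 4.1.** Let $M$ be taut, and let $x$ be a nondegenerate stationary point of $f\in\mathcal F$, of index $i$. Let $\mathbb D\subset M$ be an embedded closed $i$-disc on which $f$ has a unique and nondegenerate maximum, at the interior point $x$. Then no homotopy moves $\mathbb D$ into $\{f<f(x)\}$ while keeping $\partial\mathbb D$ in that set.

*Proof.* Suppose that such a homotopy exists. All conditions persist if we add a small linear function to $f$ and move $\mathbb D$ slightly to pass through the new stationary point. So we may assume that $f$ is Morse.

Let $M_-\subset M_+$ be the sublevel sets at levels just below and just above $f(x)$. The disc represents a nonzero class in $H_i(M_+,M_-)$. By perfectness, this group is $H_i(M_+)/H_i(M_-)$, and it injects into $H_i(M)/H_i(M_-)=H_i(M,M_-)$. But the homotopy shows that the class vanishes in $H_i(M,M_-)$. □

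The next lemma says that Morse charts do not degenerate along an analytic arc of costs, even where the rank of the Hessian drops.

**Lemma 4.2 (Morse lemma along arcs).** Let $M$ be real analytic and taut. Let $s\mapsto(f_s,x_s)\in\mathcal F\times M$ be analytic near $s=0$, with $x_s$ stationary for $f_s$. Then there are coordinates $z_1,\dots,z_d$ centered at $x_s$, jointly analytic in $s$ and the point near $(0,x_0)$, such that
$$f_s-f_s(x_s)=\sum_{j=1}^r\pm s^{k_j}z_j^2$$
for some $r\le d$ and integers $k_j\ge0$.

*Proof.* We may assume $f_s(x_s)=0$. Starting from $r=0$, suppose that we have coordinates $(z,w)$ in which
$$f_s=\sum_{j\le r}\pm s^{k_j}z_j^2+s^k\phi_s(w),\qquad k\ge k_1,\dots,k_r,$$
where $\phi$ is analytic and $\phi_s(0)=0$, $D\phi_s(0)=0$. If $\phi\equiv0$, we are done. Otherwise, increase $k$ so that $\phi_0\not\equiv0$. If $D^2\phi_0(0)\ne0$, the analytic splitting lemma with parameter $s$ extracts one more square, and the induction continues.

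It remains to exclude $D^2\phi_0(0)=0$. In that case, replacing $f_s$ by $-f_s$ if necessary, $\phi_0$ takes negative values arbitrarily near $0$. Split $z=(z_-,z_+)$ according to the signs. For small $s$ and on a fixed coordinate neighborhood, $\|y-x_s\|^2\le C(|z|^2+|w|^2)$, and the Hessian of $\|y-x_s\|^2$ at the origin is uniformly positive definite.

Fix a small $\varrho>0$. Choose $w_0$ with $\phi_0(w_0)<0$, so close to $0$ that $|w_0|\le\varrho$ and $\phi_0<\varrho^2/2$ on the segment $[0,w_0]$. Then choose $\varepsilon>0$ with
$$\varepsilon C<\tfrac14,\qquad \phi_0(w_0)+\varepsilon C|w_0|^2<0 .$$
For small $s>0$, consider $\tilde f=f_s+\varepsilon s^k\|y-x_s\|^2\in\mathcal F$. Since $s^{k_j}\ge s^k$, on $z_+=0$ we have
$$s^{-k}\tilde f\le-\tfrac34|z_-|^2+\phi_s(w)+\varepsilon C|w|^2. \tag{7}$$

The Hessian of $\tilde f$ at the origin is negative definite in $z_-$. It is positive definite in $(z_+,w)$, because $D^2\phi_s(0)\to0$. So the origin is nondegenerate, and its index is the dimension of the disc $\mathbb D=\{|z_-|\le\varrho,\ z_+=0,\ w=0\}$.

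Translate $\mathbb D$ by moving $w$ from $0$ to $w_0$. By (7), its boundary stays in $\{\tilde f<0\}$, and its final position lies entirely in that set. This contradicts Lemma 4.1. □

The passage from arcs to a gradient inequality, and from the inequality to a vector field, is a technique borrowed from equisingularity theory; see [Gaf92].

**Lemma 4.3 (uniform Euler inequality).** Let $M$ be real analytic and taut. There are $C,\delta'>0$ such that, whenever $f\in\mathcal F$ is stationary at $x$, the function $h=f\circ\mathrm{Exp}_x-f(x)$ satisfies
$$|Dh(v)[v]-2h(v)|\le C\|v\|^2\|Dh(v)\|\qquad(\|v\|\le\delta'). \tag{8}$$

*Proof.* Suppose not. Consider the set of $(f,x,v,\mu)$ such that $f$ has norm one in $\mathcal F$ and is stationary at $x$, $\|v\|\le\mu\le1$, and
$$\mu^2\,|Dh(v)[v]-2h(v)|^2>\|v\|^4\|Dh(v)\|^2 .$$
This set is semianalytic and relatively compact, and it has a limit point with $\mu=0$. The curve selection lemma [Loj65] gives an analytic arc $(f_s,x_s,v_s,\mu_s)$ that lies in the set for small $s>0$ and has $\mu_0=0$, hence $v_0=0$.

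Take the coordinates of Lemma 4.2. In normal coordinates at $x_s$, the field $\sum_{j\le d} z_j\partial/\partial z_j$ has the form $X_s(v)=v+O(\|v\|^2)$, uniformly in $s$. Euler's identity gives $Dh_s(v)[X_s(v)]=2h_s(v)$. Hence (8) holds along the arc with a fixed constant, which contradicts $\mu_s\to0$. □

**Theorem 4.4 (exact retractions).** Let $M$ be compact, connected and real analytic, and fix $\kappa\in(0,1)$. The following are equivalent.

(a) $M$ is taut.

(b) $M$ has an exact weak retraction.

(c) Some weak retraction has a safe radius for $\theta=0$.

(d) There is $C$ such that, for all $x$, all unit $u\in T_xM$ and all $\zeta\in N_xM$,
$$|\langle\zeta,\nabla\mathrm{II}(u,u,u)\rangle|\le C\,\|S_\zeta u-\langle S_\zeta u,u\rangle u\|.$$

The implications (b)⇒(c)⇒(d)⇒(a) do not require analyticity.

*Proof.* (a)⇒(b). For $y=\mathrm{Exp}_xv$, let
$$F(v)=\big(\tfrac12\|y-x\|^2,\ (y-x)^\perp\big)\in\mathbb R\times N_xM,$$
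where $\perp$ denotes the normal part at $x$. Every linear functional of $F$ satisfies (8). By separation, $2F(v)-DF(v)[v]$ lies in the image under $DF(v)$ of the closed ball of radius $C\|v\|^2$.

The map $G(t,u)=t^{-2}F(tu)$ extends smoothly to $t=0$, with $G(0,u)=\frac12(\|u\|^2,\mathrm{II}(u,u))$. Let $\|\xi\|\le\min(\delta'/2,1/(4C))$. By the previous paragraph, for $0<t\le1$ and $\|u\|\le2\|\xi\|$ there is $w$ with
$$\partial_tG(t,u)+D_uG(t,u)[w]=0,\qquad\|w\|\le4C\|\xi\|^2\le\|\xi\|. \tag{9}$$
By compactness, this also holds at $t=0$.

Given an integer $J$, set $u_0=\xi$ and $u_{j+1}=u_j+w_j/J$, where $w_j$ solves (9) at $(j/J,u_j)$. Then $\|u_j-\xi\|\le4C\|\xi\|^2$ for $j\le J$. Each step changes $G$ by $O(J^{-2})$, so $G(1,u_J)-G(0,\xi)=O(1/J)$. A limit point $u$ of the endpoints $u_J$ therefore satisfies $F(u)=G(0,\xi)$. The point $R_x\xi=\mathrm{Exp}_xu$ satisfies (3), and it satisfies (2) with a constant independent of $x$.

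(b)⇒(c). This follows from Lemma 3.1, since $\kappa_g=\kappa$.

(c)⇒(d). Take $\xi=u$ in (6). A limit point $a$ exists, with $\|a\|\le C_R$. Then $\nabla\mathrm{II}(u,u,u)=-6\,\mathrm{II}(u,a-\langle a,u\rangle u)$, which gives (d) with $C=6C_R$.

(d)⇒(a). The third derivative of $f(\mathrm{Exp}_xtu)$ at $t=0$ is
$$-\langle\zeta,\nabla\mathrm{II}(u,u,u)\rangle-\langle g,S_{\mathrm{II}(u,u)}u\rangle .$$
By (d), it is bounded by a constant times $\|Hu\|+\|g\|$. The additional terms produced by a change of coordinates obey the same bound. Hence, locally in any chart,
$$|D^3f[u,u,u]|\le C'(|D^2f\,u|+|Df|)\qquad(|u|=1). \tag{10}$$

At a stationary point, the splitting lemma gives $f=\text{const}+q(z)+\phi(w)$, where $q$ is a nondegenerate quadratic form and $\phi$ has zero 2-jet at $0$. Apply (10) on $z=0$, in the $w$ directions, and polarize. This yields $|D^3\phi|\le C''(|D^2\phi|+|D\phi|)$. Gronwall's inequality along rays gives $\phi\equiv0$ near $0$. Thus every $f\in\mathcal F$ is Morse–Bott, and $M$ is taut by [Wie14]. □

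For a principal direction $u$, the right-hand side of (d) vanishes, and one recovers the infinitesimal Dupin property of taut submanifolds [Pin86]. Condition (d) is a uniform version of that property.

### 4.2 Second-order retractions

The submanifold $M$ is *extrinsically symmetric* if it is invariant under reflection in each of its affine normal spaces. This is equivalent to $\nabla\mathrm{II}=0$ [Fer80, Str79]. Grassmann manifolds of orthogonal projectors and products of spheres are examples.

Such an $M$ is a compact symmetric space. Each tangent vector is tangent to a maximal totally geodesic flat torus, whose dimension is the *rank* of $M$. Each of these tori is a product of round circles in orthogonal planes [EHQ25]. Let $c_i$ be tangent at $x$ to the $i$th circle, with length equal to its radius. We call $(c_i)$ a *frame*. With the notation $L_v=S_{\mathrm{II}(v,v)}$ and $\zeta_i=\mathrm{II}(c_i,c_i)$, we have
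$$\mathrm{Exp}_x\Big(\sum\varphi_ic_i\Big)=x+\sum\big(\sin\varphi_i\,c_i+(1-\cos\varphi_i)\zeta_i\big), \tag{11}$$
$$\mathrm{II}(c_i,c_j)=0\quad(i\ne j),\qquad L_{c_i}c_j=\delta_{ij}c_j .$$
Put $\chi=\max_{\|u\|=1}\|\mathrm{II}(u,u)\|$, so that $\|c_i\|\ge1/\chi$.

**Proposition 4.5.** If $M$ is extrinsically symmetric, then
$$R^0_x\xi=x+\big(I-\tfrac14L_\xi\big)^{1/2}\xi+\tfrac12\mathrm{II}(\xi,\xi),\qquad\|\xi\|\le1/\chi, \tag{12}$$
is an exact smooth second-order retraction. Suppose that a tCG step $\eta=\sum\sigma_ic_i$ satisfies $\sigma_i\langle g,c_i\rangle\le0$ for all $i$. Then $\rho\ge1-\frac12\chi^2\Delta^2$ for this retraction.

*Proof.* The formula is smooth because $\|L_\xi\|\le1$. For $\xi=\sum\sigma_ic_i$, we have $L_\xi c_i=\sigma_i^2c_i$. So (12) is the point (11) with $\sigma_i=2\sin(\varphi_i/2)$. It therefore lies in $M$ and satisfies (3), and it is visibly second order.

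Under the sign condition, since $|\sigma_i|\le\chi\Delta$,
$$f(R^0_x\eta)-m(\eta)=\sum|\sigma_i\langle g,c_i\rangle|\Big(1-\sqrt{1-\sigma_i^2/4}\Big)\le-\tfrac14\chi^2\Delta^2\langle g,\eta\rangle .$$
Now use (4). □

**Corollary 4.6.** Let $\theta=0$. Some smooth second-order retraction on $M$ has a safe radius if and only if $M$ is extrinsically symmetric.

*Proof.* For a second-order retraction, $a=0$ in (6). Since $\nabla\mathrm{II}$ is symmetric, it vanishes. The converse follows from Proposition 4.5 and Lemma 3.1. □

### 4.3 The superlinear stopping rule

We need one more classical fact. On an extrinsically symmetric submanifold,
$$\{u,v,w\}=S_{\mathrm{II}(u,v)}w+S_{\mathrm{II}(v,w)}u-S_{\mathrm{II}(u,w)}v$$
is a Jordan triple product on $T_xM$ [Fer80]. It is symmetric in $u$ and $w$, and $\{v,v,w\}=L_vw$. A *tripotent* is a vector $c\ne0$ with $L_cc=c$. The Peirce rules [Loo77] state the following.

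- The eigenvalues of $L_c$ belong to $\{0,\frac12,1\}$. We write $V_i=V_i(c)$ for the eigenspaces, with $V_i=0$ for other values of $i$.
- $\{V_i,V_j,V_k\}\subset V_{i-j+k}$ and $\{V_1,V_0,\cdot\}=\{V_0,V_1,\cdot\}=0$. In particular, $\mathrm{II}(V_1,V_0)=0$.
- The map $v\mapsto\{c,v,c\}$ is an involution of $V_1$.

A *Veronese projective space* is, up to similarity, the manifold of Hermitian projectors of trace one over the reals, complex numbers or quaternions, or of size three over the octonions. By [Lit76, Sak77], a compact connected submanifold whose geodesics are all circles is a round sphere or a Veronese projective space. These submanifolds are extrinsically symmetric of rank one.

**Theorem 4.7 (classification).** Let $M$ be compact, connected and smooth, and fix $\theta>0$ and $\kappa\in(0,1)$. Some smooth retraction on $M$ has a safe radius if and only if $M$ is a round sphere, a Veronese projective space, or a product of two round spheres in orthogonal subspaces. In these cases, $1/\chi$ is a safe radius for $R^0$.

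*Proof. Sufficiency.* We verify the sign condition of Proposition 4.5. In rank one, it follows from (4).

On a product of two spheres, $H=h_1I\oplus h_2I$ and $g=g_1+g_2$. We need $\langle g_i,\eta\rangle\le0$ for $i=1,2$. This is clear on the first CG segment, and there are at most two segments. If there is a second, we may assume $h_1>h_2$ and $h_1>0$.

If $h_2>0$, the step lies between $\eta^1$ and $-H^{-1}g$, both of which satisfy the condition. If $h_2\le0$, the numbers $s_i=\langle g_i,\delta_1\rangle$ satisfy $h_1s_1+h_2s_2=0$ and $s_1+s_2<0$. Both are then nonpositive, and the condition again holds.

*Necessity.* Write $\tau(\xi)=\xi+a(\xi)+b(\xi)+O(\|\xi\|^4)$, with $a$ quadratic and $b$ cubic. By Lemma 3.3, $a$ and $b$ preserve every sum of eigenspaces of an element of $\mathcal H_x$.

*Step 1: $M$ is extrinsically symmetric.* Let $S_\zeta$ be nonscalar, with distinct eigenvalues $\mu_i$. Decompose $\xi=\sum\xi_i$ accordingly, and put $p_i=\langle\xi_i,a(\xi)\rangle$. Every monomial of the cubic $p_i$ has degree at least two in $\xi_i$. Equation (6) gives
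$$\|\xi\|^2\Big(\sum\mu_ip_i+\tfrac16\langle\zeta,\nabla\mathrm{II}(\xi,\xi,\xi)\rangle\Big)=\langle S_\zeta\xi,\xi\rangle\sum p_i .$$
The real polynomial $\|\xi\|^2$ is irreducible and does not divide $\langle S_\zeta\xi,\xi\rangle$. Thus $\sum p_i=\langle\xi,a(\xi)\rangle=\ell(\xi)\|\xi\|^2$ for a linear form $\ell$.

The cubics $p_i-\ell\|\xi_i\|^2$ sum to zero and share no monomial, so each vanishes. Consequently
$$\langle\zeta,\nabla\mathrm{II}\rangle=0,\qquad\langle S_\zeta\xi,a(\xi)\rangle=\ell(\xi)\langle S_\zeta\xi,\xi\rangle .$$
If some shape operator at $x$ is nonscalar, these identities extend to all $\zeta$ by linearity.

On an open set where all shape operators are scalar, $\nabla\mathrm{II}=0$ follows from the Codazzi equation if $d\ge2$, and from (6) if $d=1$. By continuity, $\nabla\mathrm{II}=0$ everywhere. Rank one is covered by [Lit76, Sak77], so we assume from now on that the rank is at least two.

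*Step 2: a fourth-order identity.* Fix $x$ and replace $R_x\xi$ by $R_x(\xi-\ell(\xi)\xi)$. For short vectors, this preserves (5) and the conclusions of Lemma 3.3. It also gives
$$\langle K\xi,a(\xi)\rangle=0\qquad(K\in\mathcal H_x). \tag{13}$$
Write $R_x=R_x^0\circ\psi$. By (12), $\psi(\xi)=\xi+a(\xi)+b(\xi)+\frac18L_\xi\xi+O(\|\xi\|^4)$. By (5) and the exactness of $R^0$, we have $\langle K\psi,\psi\rangle=\lambda\langle K\xi,\xi\rangle$. The terms of degree four yield
$$\big\langle K\xi,\,2b(\xi)+\tfrac14L_\xi\xi\big\rangle+\langle Ka(\xi),a(\xi)\rangle=q(\xi)\langle K\xi,\xi\rangle, \tag{14}$$
where the scalar $q(\xi)$ is independent of $K\in\mathcal H_x$.

*Step 3: two tripotents.* Let $c_1$ be a shortest tripotent. Its coefficients in a frame belong to $\{0,\pm1\}$, so only one is nonzero. Hence $V_0(c_1)$ contains tripotents; let $c_2$ be a shortest one. Put $L_i=L_{c_i}$, $E_i=V_1(c_i)$ and $\zeta_i=\mathrm{II}(c_i,c_i)$.

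The sum $c_1+c_2$ is a tripotent, so $L_1+L_2\preceq I$. Thus $L_1E_2=L_2E_1=0$, and $E_1,E_2$ are the eigenspaces of $L_1-L_2$ for $\pm1$. We claim that
$$\mathrm{II}(u,u)=\zeta_i/\|c_i\|^2\qquad(u\in E_i,\ \|u\|=1). \tag{15}$$
Let $u_*$ maximize $\|\mathrm{II}(u,u)\|$ on the unit sphere of $E_i$, with value $\chi_i$. Since $L_{u_*}u_*\in E_i$, the Lagrange condition shows that $u_*/\chi_i$ is a tripotent. Minimality gives $\chi_i\le1/\|c_i\|$. On the other hand, $\langle\mathrm{II}(u,u),\zeta_i\rangle=1$ and $\|\zeta_i\|=\|c_i\|$. Equality holds in the Cauchy–Schwarz inequality, which proves (15).

From here on the two indices play symmetric roles, and we assume $\dim E_1\ge\dim E_2$.

*Step 4: $L_1+L_2=I$.* Let $a(\cdot,\cdot)$ be the symmetric bilinear map associated with $a$. For $v\in E_1$, the $E_2$-component of $a(v,c_2)$ is orthogonal to $c_2$, by (13) with $K=L_2$. Since $\dim E_1>\dim E_2-1$, this component vanishes for some $v$ of length $\|c_1\|$. By (15), we may take that $v$ as $c_1$ without changing $L_1$.

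Let $\xi=c_1+\sigma c_2$ with $\sigma\ne0$. As $a$ preserves $E_1$, $E_2$ and $E_1+E_2$, we obtain
$$\langle L_2a(\xi),a(\xi)\rangle=\sigma^4\|a(c_2)\|^2 .$$

Suppose that $K=I-L_1-L_2\ne0$. The vector $e=\sigma c_1/\|c_1\|^2-c_2/\|c_2\|^2$ lies in $\ker K$. Moreover, $\xi\perp e$ and $\xi\in\operatorname{span}(L_1e,L_2e)$. Lemma 3.3 gives $\langle b(\xi),e\rangle=0$.

Write (14) for $L_1$ and for $L_2$, divide by $\|c_1\|^2$ and $\sigma^2\|c_2\|^2$ respectively, and subtract. The terms in $b$ and $q$ cancel. Since $L_\xi\xi=c_1+\sigma^3c_2$, what remains is
$$\frac14+\frac{\langle L_1a(\xi),a(\xi)\rangle}{\|c_1\|^2}=\sigma^2\Big(\frac14+\frac{\|a(c_2)\|^2}{\|c_2\|^2}\Big).$$
This is impossible for small $\sigma$, because $L_1\succeq0$.

*Step 5: $T_xM=E_1\oplus E_2$.* We now have $T_xM=E_1\oplus W\oplus E_2$, where $W=V_{1/2}(c_1)$ and $E_2=V_0(c_1)$. Suppose that $W\ne0$, and put $c=c_1+c_2$, so that $V_1(c)=T_xM$. The Peirce rules give $\{c,v,c\}=2\{c_1,v,c_2\}\in W$ for $v\in W$. This map is self-adjoint and invertible. Hence the quadratic form
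$$\beta(v)=\langle\{c_1,v,c_2\},v\rangle=\langle\{v,c_1,v\},c_2\rangle$$
is not identically zero on $W$.

It is then nonzero at some tripotent of $W$. Indeed, write $w\in W$ in a frame and group the coefficients of equal modulus, so that $w=\sum s_jw_j$ with distinct $s_j>0$. All the vectors $L_w^kw=\sum s_j^{2k+1}w_j$ lie in $W$, so each $w_j$ does. The value $\beta(w)$ is determined by the values of $\beta$ at the tripotents $w_j$ and $w_i+w_j$, $i\ne j$.

Choose a tripotent $v\in W$ with $\beta(v)\ne0$. Then $z=\{v,c_1,v\}$ is a nonzero vector of $E_2$, while $\{c_1,v,c_1\}=0$. Put $\xi=v+c_1$ and $K=I-L_{v-c_1}$. Expanding the triple products shows that $K\xi=z$ and that the $E_2$-component of $L_\xi\xi$ is $z$.

Differentiating (13) in the direction $a(\xi)$ gives $\langle Ka(\xi),a(\xi)\rangle=-\langle z,Da(\xi)[a(\xi)]\rangle$. Since $a$ and $b$ preserve $E_1\oplus W$, the vectors $\xi$, $b(\xi)$ and $Da(\xi)[a(\xi)]$ are all orthogonal to $z$. Thus (14) reduces to $\frac14\|z\|^2=0$, a contradiction.

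So $W=0$. We also have (15), $\mathrm{II}(E_1,E_2)=0$ and $\langle\zeta_1,\zeta_2\rangle=\langle L_1c_2,c_2\rangle=0$. The second fundamental form at $x$ is therefore that of a product of two spheres. By (11), this form determines $\mathrm{Exp}_x$, and hence $M$. □

## 5 Applications

### 5.1 Symmetric eigenvalue decomposition

Let $\Lambda$ be an $n\times n$ diagonal matrix with distinct entries, $n\ge3$. The cost of [ABG07, §5.2] is the linear function $\operatorname{trace}(AX)$ on $M=\{Q\Lambda Q^T:Q^TQ=I\}$. We use the metric induced on $M$, which differs from the metric on the orthogonal group used there.

This manifold has a *smooth* exact retraction, by an argument of Duistermaat [Dui83]. On the Hermitian matrices with spectrum $\Lambda$, the diagonal part is a moment map for the torus of diagonal unitary matrices. The equivariant Darboux theorem gives a chart at $\Lambda$, tangent to the identity, that linearizes both the torus action and complex conjugation. In that chart, the diagonal part is $\Lambda$ plus a homogeneous quadratic map.

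Restrict the chart to real matrices. The normal space at $\Lambda$ consists of the diagonal matrices, so the first identity in (3) holds. The second follows because $M$ lies in a sphere centered at the origin. The chart commutes with the diagonal sign matrices, so orthogonal conjugation extends it smoothly to all base points.

Reflection in the normal space at $\Lambda$ negates the off-diagonal entries. For suitable $X\in M$ this changes $\operatorname{trace}X^3$, so $M$ is not extrinsically symmetric. Consequently, for $\theta=0$, the retraction above has a safe radius, whereas no smooth second-order retraction does, including the exponential mapping. For $\theta>0$, no smooth retraction has one.

### 5.2 Extreme eigenspaces of a matrix pencil

By Theorem 4.7, the Grassmann manifold of rank-$p$ projectors in $\mathbb R^n$, with $2\le p\le n-2$, has no safe radius for $\theta>0$ with any smooth retraction.

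The failure is easy to see in the block algorithm of [ABG07, §5.3]. Take $B=I$, $Y=[e_1\ e_2]$ and
$$A=\begin{pmatrix}0&0&-\varepsilon&0\\0&2&0&-2\varepsilon\\-\varepsilon&0&4&0\\0&-2\varepsilon&0&1\end{pmatrix},\qquad\varepsilon>0.$$
The first CG direction has zero curvature, and the step is $Z=t[e_3\ \ 2e_4]$ with $\sqrt5\,t=\Delta$. At the column space of $Y+Z$, the cost has changed by at least
$$\frac{12t^4}{(1+t^2)(1+4t^2)}-10\varepsilon t .$$
This is positive for $(3\varepsilon)^{1/3}\le t\le\frac12$. The number of consecutive rejections is thus unbounded as $\varepsilon\to0$, although the eigenvalues stay well separated.

Proposition 4.5 suggests a remedy, which is to enforce its sign condition after the inner iteration. Let $A$ be symmetric and $B$ positive definite. For $Y^TBY=I$ and $Y^TBZ=0$, the cost and model of [ABG07, §5.3] are $f(Y)=\operatorname{trace}(Y^TAY)$ and
$$m(Z)=f(Y)+2\operatorname{trace}(Y^TAZ)+\operatorname{trace}(Z^TAZ-Z^TBZ\,Y^TAY).$$
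Steps are measured in the Frobenius norm.

**Algorithm 2 (block iteration without rejections).** Fix $0<\Delta\le\frac12\|B\|_2^{-1/2}$. Given $Y$ with $Y^TBY=I$, repeat while the gradient is nonzero:

1. Compute the tCG step $Z$ with radius $\Delta$.
2. Find an orthogonal $V$ such that $V^TZ^TBZV$ is diagonal. Replace $(Y,Z)$ by $(YV,ZV)$.
3. Negate each column $z_i$ for which $y_i^TAz_i>0$.
4. Replace $Y$ by $Y_+=Y(I-Z^TBZ)^{1/2}+Z$.

For $B=I$, the last update represents (12). It is the orthographic Stiefel retraction of [AM12], applied to a horizontal vector.

**Proposition 5.1.** For every symmetric $A$ and every $\theta\ge0$, each corrected step of Algorithm 2 has $\rho\ge\frac12$, and the gradients tend to zero. If $\theta>0$ and the column spaces converge to a nondegenerate minimizer, the order of convergence is at least $\min\{1+\theta,2\}$.

*Proof.* We have $Y_+^TBY_+=I$. Step 2 does not change the model value, and it gives $Z^TBZ=\operatorname{diag}(s_i^2)$ with $s_i^2\le\frac14$. Step 3 preserves this matrix, the norm of $Z$ and the quadratic term of the model. It can only lower the linear term. The first inequality of (4) therefore persists, in the form $m(0)-m(Z)\ge\sum|y_i^TAz_i|$. Direct expansion gives
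$$f(Y_+)-m(Z)=2\sum|y_i^TAz_i|\Big(1-\sqrt{1-s_i^2}\Big)\le\tfrac12\big(m(0)-m(Z)\big).$$
Hence $\rho\ge\frac12$. Each iteration achieves at least half the Cauchy decrease at a fixed radius, so the gradients tend to zero.

Near a nondegenerate minimizer, the model is uniformly convex and tCG stops by its residual test. Its output is within $O(\|g\|^{1+\theta})$ of the Newton step. Step 3 does not increase the model, so it does not increase the distance to the Newton step in the energy norm. Finally, the Newton step followed by a smooth retraction leaves an error $O(\|g\|^2)$, and $\|g\|$ is comparable to the distance to the minimizer. □

## 6 Conclusion

On a compact connected real analytic submanifold, one weak retraction can make the model exact at the stationary points of all linear and squared-distance costs precisely when the submanifold is taut. The same condition characterizes safe radii for tCG with a constant relative tolerance. For smooth retractions, the superlinear stopping rule reduces the class to spheres, products of two spheres and Veronese projective spaces.

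The retraction constructed in Theorem 4.4 may be discontinuous, and the construction is not meant for computation. We have obtained smooth exact retractions on extrinsically symmetric submanifolds and on isospectral manifolds with simple spectrum. We have not determined whether every taut submanifold has one.

## References

[ABG07] P.-A. Absil, C. G. Baker, K. A. Gallivan, Trust-region methods on Riemannian manifolds, *Found. Comput. Math.* 7 (2007).

[AM12] P.-A. Absil, J. Malick, Projection-like retractions on matrix manifolds, *SIAM J. Optim.* 22 (2012).

[BAC19] N. Boumal, P.-A. Absil, C. Cartis, Global rates of convergence for nonconvex optimization on manifolds, *IMA J. Numer. Anal.* 39 (2019).

[BAG08] C. G. Baker, P.-A. Absil, K. A. Gallivan, An implicit trust-region method on Riemannian manifolds, *IMA J. Numer. Anal.* 28 (2008).

[BS58] R. Bott, H. Samelson, Applications of the theory of Morse to symmetric spaces, *Amer. J. Math.* 80 (1958).

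[CW72] S. Carter, A. West, Tight and taut immersions, *Proc. London Math. Soc.* 25 (1972).

[Dui83] J. J. Duistermaat, Convexity and tightness for restrictions of Hamiltonian functions to fixed point sets of an antisymplectic involution, *Trans. Amer. Math. Soc.* 275 (1983).

[EHQ25] J.-H. Eschenburg, E. Heintze, P. Quast, Extrinsically symmetric spaces, submanifolds of Clifford type and a theorem of Harish-Chandra, arXiv:2502.18967.

[Fer80] D. Ferus, Symmetric submanifolds of Euclidean space, *Math. Ann.* 247 (1980).

[Gaf92] T. Gaffney, Integral closure of modules and Whitney equisingularity, *Invent. Math.* 107 (1992).

[GR24] F. Goyens, C. W. Royer, Riemannian trust-region methods for strict saddle functions with complexity guarantees, arXiv:2402.07614.

[HM94] U. Helmke, J. B. Moore, *Optimization and Dynamical Systems*, Springer, 1994.

[HS52] M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952).

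[Lit76] J. A. Little, Manifolds with planar geodesics, *J. Differential Geom.* 11 (1976).

[Loj65] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES, 1965.

[Loo77] O. Loos, *Bounded Symmetric Domains and Jordan Pairs*, University of California, Irvine, 1977.

[Oza86] T. Ozawa, On critical sets of distance functions to a taut submanifold, *Math. Ann.* 276 (1986).

[Pin86] U. Pinkall, Curvature properties of taut submanifolds, *Geom. Dedicata* 20 (1986).

[RB23] Q. Rebjock, N. Boumal, Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404.

[Sak77] K. Sakamoto, Planar geodesic immersions, *Tôhoku Math. J.* 29 (1977).

[Ste83] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, *SIAM J. Numer. Anal.* 20 (1983).

[Str79] W. Strübing, Symmetric submanifolds of Riemannian manifolds, *Math. Ann.* 245 (1979).

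[Toi81] Ph. L. Toint, Towards an efficient sparsity exploiting Newton method for minimization, in *Sparse Matrices and Their Uses*, Academic Press, 1981.

[Wie14] S. Wiesendorf, Taut submanifolds and foliations, *J. Differential Geom.* 96 (2014); arXiv:1112.5965.
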